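\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\mathrm{d}}
\newcommand\1{\mathbf{1}}
\newcommand\Aa{\mathcal{A}}
\newcommand\Mm{\mathcal{M}}
\newcommand\Qq{\mathcal{Q}}

\begin{document}

\title{On the Breakdown of Maximum Likelihood in a Poissonian Model with Many Small Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak signal passes through $K$ Poissonian detectors in a known order, and
the switching times are to be estimated. For a single change-point with
vanishing jump size, the maximum likelihood and Bayesian estimators have the
same rate $\varphi_n$. We show that for many change-points the maximum
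likelihood estimator undergoes a phase transition, which we locate up to
logarithmic factors. If the mean spacing $1/K$ exceeds $\varphi_n$ by a power
of a logarithm, its error is $\varphi_n$ up to logarithms. If the spacing is
smaller than $\varphi_n$ by a power of a logarithm, the estimator is
asymptotically a function of the noise alone. Its error then has the exact
order $K^{-1/3}$, and its limit law is that of the maximizer of a sum of two
Airy processes minus a parabola. The Bayesian estimator keeps the rate
$\varphi_n$ up to logarithms. The same holds for a signal in white Gaussian
noise. The proof rests on a new inequality for Brownian last passage
percolation, by which a defect line of strength $\varepsilon$ is negligible up
to lengths $\exp(\varepsilon^{-c})$.
\end{abstract}

\section{Introduction}

In change-point models the maximum likelihood estimator (MLE) is usually not
efficient, but it loses only a constant factor \cite{IH81,Da10}. Dachian and
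Yang \cite{DY} considered $n$ Poisson processes whose intensity $\psi$ has one
jump of size $r_n\to0$. They proved that the MLE and the Bayesian estimators
converge at the rate $\varphi_n=\psi/(nr_n^2)$ and behave as in white Gaussian
noise (WGN), where the efficiency of the MLE is $8\zeta(3)/13\approx0.74$
\cite{RS}. Results on several change-points assume, as a rule, that their
spacing is large compared with $\varphi_n$, so that each can be treated
separately (see, for example, \cite{BP,VFLR}). However, $\varphi_n$ grows when
the jump size decreases, and for weak signals this assumption fails. The
present work determines what the MLE does in that case.

We consider $K-1$ change-points spread over $[0,1]$, for instance equally
spaced or drawn uniformly at random, and put $N=1/\varphi_n$. If $K\le
N/\ln^3N$, the error of the MLE is at most $N^{-1}\ln^7N$. If $K\ge N\ln^aN$,
where $a$ is an absolute constant, the error has the exact order $K^{-1/3}$.
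Thus a logarithmic change in the number of change-points takes the error from
about $N^{-1}$ to about $N^{-1/3}$. Beyond the transition, the MLE is
asymptotically unchanged if the signal is switched off, and it is less accurate
than a guess made without data. The limit process that it maximizes is neither
of Poisson nor of Wiener type. It belongs to the Kardar--Parisi--Zhang
universality class. The information is nevertheless still in the data: a simple
estimator, and hence the Bayesian one, attains the rate $N^{-1}$ up to
logarithms.

The mechanism is that the log-likelihood is the energy of a path in last
passage percolation, with a small reward $\varepsilon=\sqrt{N/K}$ along the
true path. Hwa and L\"assig \cite{HL} introduced this point of view for
sequence alignment. Related posterior distributions are studied by physical
methods in \cite{KL,GGLD}. For a straight defect line one obtains the slow
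bond problem, in which physicists predicted that the defect is felt only at
exponentially large lengths \cite{TL}. Basu, Sidoravicius and Sly \cite{BSS}
proved that every fixed $\varepsilon>0$ is eventually felt. The closest earlier
result is due to Sarkar, Sly and Zhang \cite{SSZ}. For exponential weights they
showed that the effect of the defect is smaller than every power of
$\varepsilon$, which in our setting corresponds to $K\ge N^{1+\delta}$. To come
within a logarithm of the transition we need a stretched exponential bound, for
a defect line that need not be straight. This is Theorem~\ref{T1}, which to
our knowledge is new even for a straight line.

From \cite{SSZ} we take the idea of counting, scale by scale, the visits of
nearly optimal paths to the defect. The bound on the probability of a visit,
and the local agreement of passage time profiles, follow ideas of Bal\'azs,
Busani and Sepp\"al\"ainen \cite{BBS1,BBS2}. They use the jointly stationary
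processes of \cite{FS,SS}. The new ingredient is a system of block weights that
passes from one scale to the next with no multiplicative loss.

Section~\ref{S1} introduces the model. Section~\ref{S2} contains the main
inequality for the likelihood, and Section~\ref{S3} applies it to estimation.
The proofs of the lemmas are collected in Section~\ref{S4}.

\section{Multiple change-point model with variable jump size}
\label{S1}

The unknown parameter is
$0=\vartheta_0\le\vartheta_1\le\dots\le\vartheta_K=1$, where $K=K_n$. In the
\emph{Poisson model}, detector $j\in\{1,\dots,K\}$ records $n$ Poisson
processes on $[0,1]$ with intensity
$$
\psi+r_n\1_{(\vartheta_{j-1},\vartheta_j]}(t).
$$
The constants $\psi,r_n>0$ are known, and all the processes are independent.
We put $\varphi=\psi/(nr_n^2)$ and $N=1/\varphi$. Let $X_j$ be the pooled
counting process of detector $j$, and let $Y_j(t)=(X_j(t)-n\psi t)/(nr_n)$. Then
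\begin{equation}
\label{obs}
\dd Y_j(t)=\1_{(\vartheta_{j-1},\vartheta_j]}(t)\,\dd t+\sqrt\varphi\,\dd Z_j(t).
\end{equation}
Here $Z_j$ is centered, has independent increments and variance at most
$1+r_n/\psi$ per unit time, and its jumps have size $\sqrt\varphi\,r_n/\psi$.
The \emph{WGN model} is \eqref{obs} with independent Wiener processes $Z_j$.

In both models, the log-likelihood of $0=t_0\le\dots\le t_K=1$ is an increasing
affine function of
\begin{equation}
\label{crit}
\sum_{j=1}^K\bigl(Y_j(t_j)-Y_j(t_{j-1})\bigr).
\end{equation}
The MLE $\widehat\vartheta$ is any measurable maximizer of \eqref{crit}. It is
the segmentation computed by dynamic programming (the Viterbi algorithm). We
use the following conditions.

\medskip
\noindent\textbf{(C1)} As $n\to\infty$, we have $r_n\to0$, $N\to\infty$ and
$K\to\infty$.

\medskip
\noindent\textbf{(C2)} For all $0\le i<j\le K$, we have
$\bigl|K(\vartheta_j-\vartheta_i)-(j-i)\bigr|\le\sqrt{j-i}\,\ln^2K$.

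\medskip
\noindent\textbf{(C3)} In the Poisson model, $K^{7/3}\ln^2n=o(n)$. In the WGN
model this condition is void.

\medskip
Condition \textbf{C2} holds for equally spaced change-points. By Bernstein's
inequality it also holds for the order statistics of $K-1$ uniform points,
outside an event of probability $O(K^{-p})$ for every $p$. Condition
\textbf{C3} is used only for a strong Gaussian approximation, as in \cite{BM}.

\section{Asymptotic behavior of the likelihood}
\label{S2}

We multiply time by $K$ and put $\theta_j=K\vartheta_j$ and $L=\ln K$. Let
$B_1,\dots,B_K$ be independent two-sided Wiener processes. A \emph{path} from
the point $(x,i)$ to the point $(y,j)$, $i<j$, is a sequence
$\gamma=(t_i,\dots,t_j)$ with $x=t_i\le\dots\le t_j=y$. We call $t_l$ its
position at \emph{level} $l$. Unless stated otherwise, positions belong to
$[0,K]$. The noise and the signal collected by $\gamma$ are
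$$
W(\gamma)=\sum_{l=i+1}^j\bigl(B_l(t_l)-B_l(t_{l-1})\bigr),\qquad
S(\gamma)=\sum_{l=i+1}^j\bigl|(t_{l-1},t_l]\cap(\theta_{l-1},\theta_l]\bigr|.
$$
In the WGN model, with $B_j(x)=\sqrt K Z_j(x/K)$, the criterion \eqref{crit}
equals
\begin{equation}
\label{energy}
\sqrt{\varphi/K}\,\bigl(W(\gamma)+\varepsilon S(\gamma)\bigr),\qquad
\varepsilon=\sqrt{N/K}.
\end{equation}

Let $G(P;Q)$ be the maximum of $W$ over the paths from $P$ to $Q$. A path
attaining it is a \emph{geodesic}. The \emph{deficit} of a path from $P$ to $Q$
is $D(\gamma)=G(P;Q)-W(\gamma)$. If a path is cut at some levels, the deficits
of the pieces sum to at most $D(\gamma)$. Shortening the first or the last step
does not increase the deficit either. Both facts follow by replacing the pieces
with geodesics.

An event is \emph{overwhelming} if its complement has probability $O(K^{-p})$
for every $p$, uniformly over the $\theta$ satisfying \textbf{C2}. This
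condition is assumed throughout this section and Section~\ref{S4}.

\begin{theorem}
\label{T1}
There is an absolute constant $A$ such that, on an overwhelming event, every
path $\gamma$ from $(0,0)$ to $(K,K)$ satisfies
$$
S(\gamma)\le(\ln K)^A\bigl(K^{1/3}+D(\gamma)\bigr).
$$
\end{theorem}

In particular, $\max(W+\varepsilon S)-\max W\le\varepsilon L^AK^{1/3}$ on this
event, as long as $K\le\exp(\varepsilon^{-1/A})$.

The proof uses four lemmas. Below $K$ is large and $c,C$ are positive absolute
constants. We write $X\lesssim Y$ for $X\le L^CY$. The exponent $C$ never
depends on the scales involved.

\paragraph{Blocks and contacts.}
A \emph{scale} is a power of $2$ that is at least $L^{30}$. For a scale $\ell$
we put $\rho_\ell=L^3\ell^{2/3}$. An \emph{$\ell$-block} is an interval of
integers $(p\ell,(p+1)\ell]$ contained in $(0,K]$. Its \emph{parent} is the
$2\ell$-block containing it, if there is one.

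A \emph{contact} of $\gamma$ at scale $\ell$ is a pair $(x,l)$ with
$x\in[t_{l-1},t_l]$ and $|x-\theta_l|\le\ell^{2/3}$. In this case $\gamma$
\emph{touches} the $\ell$-block containing $l$. It then touches every larger
block containing $l$ as well.

Let $(x,l)$ and $(x',l')$ be contacts with the smallest and the largest index.
If $l<l'$, the part of $\gamma$ from $(x,l-1)$ to $(x',l')$ is its \emph{core}.
For a scale $d\ge8\ell$, a touched $\ell$-block is \emph{$d$-inner} if it is
contained in $[l+2d,l'-2d]$. The other touched $\ell$-blocks lie in two runs of
consecutive blocks, each of length at most $4d$.

\paragraph{Active and stable levels.}
Let $\ell$ and $d=b\ell\ge8\ell$ be scales, and let $d\le j\le K-d$. An
\emph{anchor} of the level $j$ is a point $(x,i)$ with $|i-j|\ge d$ and
$|x-\theta_i|\le|i-j|^{2/3}$. In particular, $(0,0)$ and $(K,K)$ are anchors.
For anchors $P$ before $j$ and $Q$ after $j$ we put
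$$
\Phi_j^{PQ}(x)=G(P;x,j)+G(x,j;Q)\le G(P;Q).
$$
The level $j$ is \emph{$(\ell,d)$-active} if $\Phi_j^{PQ}(x)\ge
G(P;Q)-\ell^{1/3}$ for some anchors $P,Q$ and some $x$ with
$|x-\theta_j|\le2\rho_\ell$. It is \emph{$(\ell,d)$-stable} if the following
two properties hold.
\begin{itemize}
\item[(i)] On $\{|x-\theta_j|\le6\rho_\ell\}$, all the functions $\Phi_j^{PQ}$
  agree up to additive constants and have a unique maximizer.
\item[(ii)] Their maxima over $\{|x-\theta_j|\le2\rho_\ell\}$ and over
  $\{3\rho_\ell\le|x-\theta_j|\le6\rho_\ell\}$ differ by more than
  $(\ell/b)^{1/3}$.
\end{itemize}

\begin{lemma}
\label{L1}
On an overwhelming event, the following holds for every scale $\ell$ and every
path $\gamma$ with $D(\gamma)\le\ell^{1/3}$.
\begin{itemize}
\item[(a)] Suppose that $\gamma=(t_i,\dots,t_{i+m})$, where $m\ge\ell$ and
  $|t_{i+m}-t_i-m|\le L^2m^{2/3}$. Then any two of its levels $j,j'$ satisfy
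$$
\bigl|(t_j-\theta_j)-(t_{j'}-\theta_{j'})\bigr|\le
L^3\max\{|j-j'|,\ell\}^{2/3}.
$$
\item[(b)] Suppose that $(i,i+\ell]$ is a $d$-inner touched block and
  $i-\ell\le j\le i+2\ell$. Then the ends of the core are anchors of $j$, and
  $|t_j-\theta_j|\le2\rho_\ell$. In particular, $j$ is $(\ell,d)$-active.
\end{itemize}
\end{lemma}

In the next lemma, independent auxiliary Wiener processes are attached to each
triple $(j,\ell,d)$.

\begin{lemma}
\label{L2}
For $j$, $\ell$ and $d=b\ell$ as above, there are events $E_j$ and $E_j^*$ such
that
$$
\Pb(E_j)\lesssim b^{-2/3},\qquad\Pb(E_j^*)\lesssim b^{-1}.
$$
They depend only on the $B_l$ with $j-d<l\le j+d$ and on the auxiliary
processes of $(j,\ell,d)$. On an overwhelming event, $E_j$ occurs whenever $j$
is $(\ell,d)$-active, and $E_j^*$ occurs whenever $j$ is $(\ell,d)$-active but
not $(\ell,d)$-stable.
\end{lemma}

\begin{lemma}
\label{L3}
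On an overwhelming event, the following holds for all scales $\ell\le m$. A
path with deficit at most $\ell^{1/3}$, running over consecutive $\ell$-blocks
of total length at most $m$, touches $\lesssim(m/\ell)^{1/3}$ of them.
\end{lemma}

Iterating Lemma~\ref{L3} would lose a power of $L$ at each step. To avoid this
we use reference points that do not depend on the path. For $0<j<K$, let
$x_j^\ell$ be the leftmost maximizer of $G(0,0;x,j)+G(x,j;K,K)$ over the
$x\in[0,K]$ with $|x-\theta_j|\le3\rho_\ell$. Put $x_0^\ell=0$, $x_K^\ell=K$
and $R_j^\ell=(x_j^\ell,j)$. By \textbf{C2}, we have $x_j^\ell<x_{j+\ell}^\ell$.

\begin{lemma}
\label{L4}
On the event of Lemma~\ref{L1}, let $d=b\ell\ge8\ell$ and
$D(\gamma)\le(\ell/b)^{1/3}$. Let $(j-\ell,j+\ell]$ be the parent of a
$d$-inner touched $\ell$-block. If the levels $j-\ell$, $j$ and $j+\ell$ are
$(\ell,d)$-stable, then $R^\ell_{j\pm\ell}=R^{2\ell}_{j\pm\ell}$ and
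$$
G(R^\ell_{j-\ell};R^\ell_j)+G(R^\ell_j;R^\ell_{j+\ell})
=G(R^\ell_{j-\ell};R^\ell_{j+\ell}).
$$
\end{lemma}

\paragraph{Final argument of the proof of Theorem~\ref{T1}.}
Let $b\ge8$ be a power of $8$, to be chosen at the end. To a scale $\ell\le K$
we associate the scales $d=b\ell$ and $M=b^{4/3}\ell$. We divide $(0,K]$ into
intervals $J$ of length $M$, the last one being possibly shorter. Each $J$ is
covered by at most $b^{1/3}$ pieces $(pd,(p+1)d]$.

\emph{Step 1: a bound on the unstable levels.} Put
$$
\eta_p=\min\bigl\{1,\ b^{-1/3}\,\#\{j\in\ell\ZZ\cap[pd,(p+1)d]:E_j^*\text{ occurs}\}\bigr\},
$$
where $E_j^*$ is empty if $j\notin[d,K-d]$. Lemma~\ref{L2} gives
$\Ex\eta_p\lesssim b^{-1/3}$, and the $\eta_p$ with $p$ in a fixed class modulo
$3$ are independent. A sum $\Sigma$ of independent variables with values in
$[0,1]$ satisfies $\Pb(\Sigma\ge2\Ex\Sigma+L^2)\le e^{-L^2}$. Hence, on an
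overwhelming event,
\begin{equation}
\label{eta}
\sum_{p\text{ a piece of }J}\eta_p\lesssim1\qquad\text{for all $\ell$ and $J$.}
\end{equation}
The rest of the proof is deterministic. We assume \eqref{eta} and the events of
Lemmas~\ref{L1}--\ref{L3}. Fix a path $\gamma$ from $(0,0)$ to $(K,K)$ and put
$$
U_\ell=\ell^{1/3}\,\#\{\ell\text{-blocks touched by }\gamma\},\qquad
U^*=\max_\ell U_\ell<\infty.
$$

\emph{Step 2: block weights.} Fix a scale $\ell_0\le K$, and let
$I=(i,i+\ell]$ be a block of scale $\ell\ge\ell_0$. Define $v(I)$ as the
maximum of
$$
\ell_0^{1/3}\,\#\{j\in I\cap\ell_0\ZZ:|s_j-\theta_j|\le3\rho_{\ell_0}\}
$$
over the geodesics $(s_i,\dots,s_{i+\ell})$ from $R_i^\ell$ to
$R_{i+\ell}^\ell$. If $\ell=\ell_0$, then $v(I)=\ell_0^{1/3}$. In general,
\begin{equation}
\label{v}
v(I)\lesssim\ell^{1/3}.
\end{equation}
Indeed, take a scale $\ell_1\in[L^5\ell_0,2L^5\ell_0]$. If $\ell\le\ell_1$, the
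bound is trivial. Otherwise, since $3\rho_{\ell_0}\le\ell_1^{2/3}$, every
counted $j$ lies in an $\ell_1$-block touched by the geodesic, and
Lemma~\ref{L3} applies.

Let $V_\ell$ be the sum of $v(I)$ over the $\ell$-blocks touched by $\gamma$.
Then $V_{\ell_0}=U_{\ell_0}$, and $V_\ell=0$ for $\ell>K$. Call a touched block
\emph{matched} if it has a parent $I'$ whose halves $I_1,I_2$ satisfy
$v(I_1)+v(I_2)\le v(I')$. Let $u_\ell$ be the number of touched $\ell$-blocks
that are not matched. Parents of touched blocks are touched, so \eqref{v} gives
\begin{equation}
\label{tele}
V_\ell\le V_{2\ell}+L^C\ell^{1/3}u_\ell.
\end{equation}

\emph{Step 3: unmatched blocks.} Let $\gamma_J$ be the part of $\gamma$ running
over $J$. At most $(b/\ell)^{1/3}D(\gamma)$ intervals $J$ satisfy
$D(\gamma_J)>(\ell/b)^{1/3}$, and each contains at most $b^{4/3}$ blocks of
scale $\ell$.

Consider now an interval with $D(\gamma_J)\le(\ell/b)^{1/3}$. By
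Lemma~\ref{L3}, the number of its touched blocks that are not $d$-inner for
$\gamma_J$ is $\lesssim b^{1/3}$. Take a $d$-inner block. By
Lemma~\ref{L1}(b), the two end levels and the middle level of its parent are
active. If they are also stable, Lemma~\ref{L4} shows that the geodesics
defining $v(I_1)$ and $v(I_2)$ concatenate to a geodesic admissible for
$v(I')$. The block is then matched.

So, for an unmatched inner block, $E_j^*$ occurs at one of these three levels.
A given level accounts for at most four blocks. Moreover, each piece contains
$\lesssim b^{1/3}$ touched blocks by Lemma~\ref{L3}. Piece $p$ therefore
contains $\lesssim b^{1/3}\eta_p$ unmatched inner blocks. By \eqref{eta}, the
interval $J$ contains $\lesssim b^{1/3}$ unmatched blocks in all.

At most $M^{-1/3}U_M+1$ intervals $J$ contain a touched $\ell$-block. Since
$(b\ell/M)^{1/3}=b^{-1/9}$, we obtain
\begin{equation}
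\label{unm}
\ell^{1/3}u_\ell\lesssim b^{5/3}D(\gamma)+b^{-1/9}U^*+b^{1/3}K^{1/3}.
\end{equation}

\emph{Step 4: conclusion.} Sum \eqref{tele} over the at most $2L$ scales in
$[\ell_0,K]$, use \eqref{unm}, and maximize over $\ell_0$. This gives
$$
U^*\le L^{C_1}\Bigl(b^{-1/9}U^*+b^{5/3}\bigl(K^{1/3}+D(\gamma)\bigr)\Bigr),
$$
where $C_1$ does not depend on $b$. Let $b$ be the least power of $8$ exceeding
$(2L^{C_1})^9$. Then $U^*\lesssim K^{1/3}+D(\gamma)$. Finally, let $\ell_*$ be
the smallest scale. Each nonzero term of $S(\gamma)$ is at most $2L^2$ and
produces a contact. Hence $S(\gamma)\le2L^2\ell_*(U_{\ell_*}+1)$, and the
theorem follows. \qed

\section{Parameter estimation}
\label{S3}

Let $\Aa_1$ and $\Aa_2$ be independent stationary Airy$_2$ processes. For
$0<s<1$, let $\xi_s$ be the maximizer of
$$
\Mm_s(u)=s^{1/3}\Aa_1\bigl(s^{-2/3}u\bigr)
+(1-s)^{1/3}\Aa_2\bigl(-(1-s)^{-2/3}u\bigr)-\frac{u^2}{s(1-s)},\qquad u\in\RR.
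$$
It is the position at time $s$ of the directed geodesic of \cite{DOV}. On
compact intervals, the increments of the Airy$_2$ process are absolutely
continuous with respect to those of a Brownian motion \cite{CH}. So $\xi_s$ is
almost surely unique and nonzero.

Denote by $\widehat\vartheta^{\,\circ}$ a maximizer of \eqref{crit} computed
from the noise alone. In the WGN model this means from the $Z_j$. In the
Poisson model we write $X_j$ as the sum of a background of intensity $n\psi$
and an independent signal, and keep only the background.

\begin{theorem}
\label{T2}
Consider either model under the conditions \textbf{C1}--\textbf{C3}, and
suppose that $K\ge N(\ln N)^{2A+1}$. If $k/K\to s\in(0,1)$, then
$$
K^{1/3}\bigl(\widehat\vartheta_k-\vartheta_k\bigr)\Rightarrow2\xi_s
\qquad\text{and}\qquad
K^{1/3}\bigl(\widehat\vartheta_k-\widehat\vartheta^{\,\circ}_k\bigr)\to0
\ \text{ in probability.}
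$$
\end{theorem}

The next theorem shows that the threshold is correct up to logarithms, and that
the failure is specific to the MLE.

\begin{theorem}
\label{T3}
Consider either model under the conditions \textbf{C1}--\textbf{C2}.
\begin{itemize}
\item[(a)] If $K\le N/\ln^3N$, then
  $\max_k|\widehat\vartheta_k-\vartheta_k|\le\varphi\ln^7N$ with probability
  tending to $1$.
\item[(b)] If $K\ge N$, there is an estimator $\overline\vartheta$ such that
  $\Ex\max_k(\overline\vartheta_k-\vartheta_k)^2\le C\varphi^2\ln^{12}K$ for
  large $n$, uniformly in $\vartheta$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{Cor}
Let the change-points be uniform order statistics, and let
$\widetilde\vartheta$ be the posterior mean. Under the other assumptions of
Theorem~\ref{T2},
$$
\frac{\Ex(\widetilde\vartheta_k-\vartheta_k)^2}{\Ex(\widehat\vartheta_k-\vartheta_k)^2}
=O\Bigl(\min\bigl\{K^{2/3}N^{-2}\ln^{12}K,\ K^{-1/3}\bigr\}\Bigr)\longrightarrow0.
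$$
\end{corollary}

For this prior the MLE is the posterior mode, so its failure is not caused by
ignoring the prior. As an example, take $r_n=n^{-1/3}$ and $K=\lfloor
n^{2/5}\rfloor$. The Bayesian error is at most $n^{-1/3}$ up to logarithms, the
guess $k/K$ has an error of order $n^{-1/5}$, and the MLE has an error of order
$n^{-2/15}$.

Two questions remain open. We do not describe the MLE inside the logarithmic
window between Theorems~\ref{T3}(a) and~\ref{T2}, and we have not tried to
optimize $A$. We also expect, but do not prove, that \textbf{C3} can be
weakened.

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\widehat\gamma=K\widehat\vartheta$. In the WGN model, comparison with a
geodesic in \eqref{energy} gives $D(\widehat\gamma)\le\varepsilon
S(\widehat\gamma)$.

In the Poisson model put $\nu=n\psi/K$, and let $X_j^\circ$ be the background.
By \cite{KMT}, a unit Poisson process $\Pi$ and a Wiener process $B$ can be
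coupled so that $\sup_{t\le T}|\Pi(t)-t-B(t)|\le C\ln T+z$, outside an event of
probability $Ce^{-cz}$. So we may assume that, with probability tending to $1$,
$$
|X_j^\circ(x/K)-\nu x-\sqrt\nu B_j(x)|\le C\ln n
\qquad\text{for all $j$ and all $x\in[0,K]$.}
$$
The signal points of all the detectors together form a Poisson process of
intensity $nr_n$. By Chernoff's bound on a grid of mesh $1/n$, with probability
tending to $1$ every interval of length $z$ contains at most $2nr_nz+C\ln n$ of
them. Since $nr_n/(K\sqrt\nu)=\varepsilon$, comparison with a geodesic gives
$$
D(\widehat\gamma)\le2\varepsilon S(\widehat\gamma)+CK\nu^{-1/2}\ln n.
$$
The last term is $o(K^{1/3})$ by \textbf{C3}.

The assumption on $K$ implies $\varepsilon L^A\to0$. In both models,
Theorem~\ref{T1} therefore yields
\begin{equation}
\label{near}
D(\widehat\gamma)=o_{\Pb}(K^{1/3}).
\end{equation}
The same comparison shows that $K\widehat\vartheta^{\,\circ}$ satisfies
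\eqref{near}.

We use three known facts. The process $G(0,0;\cdot,m)$ has the law of the top
curve of $m$ nonintersecting Brownian motions \cite{OY02}. Next,
$$
m^{-1/3}\bigl(G(0,0;m+2m^{2/3}x,m)-2m-2m^{2/3}x\bigr)\Rightarrow\Aa_1(x)-x^2
$$
uniformly on compact sets \cite{CH,DOV}. Finally, by
\cite[Proposition~4.3]{DV}, the variables
\begin{equation}
\label{DV}
\sup_{t>0}\ \frac{G(0,0;mt,m)-2m\sqrt t}{m^{1/3}\sqrt t\,\ln(2+m^{1/3}|\ln t|)}
\end{equation}
are bounded above in probability, uniformly in $m$.

For $y=k+2K^{2/3}u$ put
$$
\Mm^K(u)=K^{-1/3}\bigl(G(0,0;y,k)+G(y,k;K,K)-2K\bigr).
$$
The two passage time processes are independent, and the second has the law of
$G(0,0;K-y,K-k)$. Hence $\Mm^K\Rightarrow\Mm_s$ uniformly on compact sets. By
\eqref{near}, the variable $\widehat u=(K\widehat\vartheta_k-k)/(2K^{2/3})$
satisfies $\Mm^K(\widehat u)\ge\sup\Mm^K-o_{\Pb}(1)$.

Lemma~\ref{L1}(a), with the largest scale $\ell\le K$, gives $|\widehat u|\le
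L^3$ with probability tending to $1$. For $|u|\le L^3$, the bound on \eqref{DV}
and the elementary inequality \eqref{hell} below give $\Mm^K(u)\le
O_{\Pb}(1)\ln(2+|u|)-4u^2$. As $\Mm^K(0)=O_{\Pb}(1)$, the sequence $\widehat u$
is tight.

The same holds for the variable $\widehat u^\circ$ built from
$\widehat\vartheta^{\,\circ}$. The maximizer of $\Mm_s$ is unique, so every
subsequential limit of $(\Mm^K,\widehat u,\widehat u^\circ)$ is
$(\Mm_s,\xi_s,\xi_s)$. It remains to note that $\vartheta_k=k/K+o(K^{-1/3})$
by \textbf{C2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(a) Put $\Lambda=\ln N\ge L$. We apply Bernstein's maximal inequality on a grid
of mesh $\varphi$, using $r_n\to0$ in the Poisson model. With probability
tending to $1$,
$$
|Z_j(t)-Z_j(t')|\le\Lambda\sqrt{|t-t'|+\varphi}\qquad\text{for all }j,t,t'.
$$
Write $t=\widehat\vartheta$. Say that an index $l$ is met if $[t_{l-1},t_l]$
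intersects $[\vartheta_{l-1},\vartheta_l]$. The indices $1$ and $K$ are met.
Given $k$, let $i\le k<j$ be consecutive met indices, and put $m=j-i$. The
differences $t_l-\vartheta_l$ with $i\le l<j$ have a common sign, and by
symmetry we take them nonnegative.

Replacing $t_i,\dots,t_{j-1}$ by the true values gives an admissible vector.
This raises the signal part of \eqref{crit} by
$z=t_{j-1}-\vartheta_i\ge|t_k-\vartheta_k|$. It changes the noise part by $2m$
increments of total length $2z$. Since $t$ is optimal,
$$
z\le\Lambda\sqrt\varphi\,\sqrt{2m(2z+2m\varphi)},
\qquad\text{and so}\qquad z\le8\Lambda^2m\varphi.
$$
Condition \textbf{C2} now gives $m-1-L^2\sqrt m\le Kz\le8m/\Lambda$. Hence
$m\le4L^4$ and $z\le32\Lambda^6\varphi$.

(b) Put $m=\lceil(L^4K\varphi)^2\rceil$. If $m>K$, take
$\overline\vartheta_k=k/K$. The error is then at most
$L^2K^{-1/2}\le2L^6\varphi$.

Otherwise put $w=2L^2\sqrt m/K\le3L^6\varphi$, and choose a set $J$ of $m$
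consecutive indices containing $k$. Let $\overline\vartheta_k$ maximize, over
$x\in w\ZZ\cap[0,1]$, the statistic
$$
\sum_{j\in J}\int_0^1\1_{\{|t-x-(j-k)/K|\le2w\}}\,\dd Y_j(t).
$$
By \textbf{C2}, its mean is at least $m/(2K)$ if $|x-\vartheta_k|\le w$, and is
zero if $|x-\vartheta_k|>3w$. Its variance is at most $8\varphi wm$. In the
Poisson model each point contributes at most $\varphi$. By Bernstein's
inequality, it deviates from its mean by $m/(4K)$ or more with probability at
most $2e^{-cL^2}$. So $\max_k|\overline\vartheta_k-\vartheta_k|\le3w$ on an
overwhelming event. As $\varphi\ge1/K$, the complement contributes
$o(\varphi^2)$ to the risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
The posterior mean has no larger risk than $\overline\vartheta_k$ or $k/K$, and
the risk of the latter is at most $1/K$. Theorem~\ref{T2} holds along every
sequence of parameters satisfying \textbf{C2}, and hence under the prior. By
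Fatou's lemma, $\liminf K^{2/3}\Ex(\widehat\vartheta_k-\vartheta_k)^2\ge
4\Ex\xi_s^2>0$.
\end{proof}

\section{Proofs of the lemmas}
\label{S4}

We first recall two classical results.

\paragraph{Passage times.}
The variable $G(x,i;y,j)$ has the law of $\sqrt{y-x}\,\lambda_m$, where $m=j-i$
and $\lambda_m$ is the largest eigenvalue of an $m\times m$ GUE matrix
\cite{Ba}. For all $m$ and $z>0$,
$$
\Pb\bigl(|\lambda_m-2\sqrt m|>zm^{-1/6}\bigr)\le Ce^{-cz}.
$$
This follows from \cite{LR} for $z\le m^{2/3}$, and from Gaussian concentration
for larger $z$. Consequently, on an overwhelming event,
\begin{equation}
\label{shape}
\bigl|G(x,i;y,j)-2\sqrt{m(y-x)}\bigr|\le
\ln^2(K+|x|+|y|)\,\bigl(1+m^{-1/6}\sqrt{y-x}\bigr)
\end{equation}
for all $0\le i<j\le K$ and all real $x\le y$. To see this, take a union bound
over the grids of mesh $T^{-4}$ in $[-T,T]$, for $T=K,2K,4K,\dots$ Moving an
endpoint to the grid changes $G$ by at most the sum of the oscillations of
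$B_1,\dots,B_K$ over one mesh. This sum is at most $1$ on an overwhelming event.

\paragraph{Burke's theorem.}
Below, the law of a two-sided process always means the law of its increments.
For functions $f$ and $g$ put
$$
q(y)=\sup_{x\le y}\,(g-f)(x)-(g-f)(y),\qquad
\Qq(g,f)(y)=\sup_{x\le y}\bigl(g(x)+f(y)-f(x)\bigr)=g(y)+q(y).
$$
Let $g$ and $f$ be independent two-sided Wiener processes with drifts
$\mu>\lambda$. Then $g+q$ and $f-q$ are independent Wiener processes with
drifts $\mu$ and $\lambda$. For each $y$, the variable $q(y)$ is exponential
with rate $\mu-\lambda$ and is independent of their increments on $(-\infty,y]$
\cite{OY01}.

\begin{proof}[Proof of Lemma~\ref{L1}]
We work on the event \eqref{shape}.

(a) Consider a part of $\gamma$ with $m'\ge\ell$ steps whose chord has a slope
in $[1/2,2]$. Let $\delta$ be its deviation from the chord at an intermediate
level. The two passage times to and from this intermediate point sum to at
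least the total passage time minus $\ell^{1/3}$. We apply \eqref{shape} to the
three passage times and use
\begin{equation}
\label{hell}
\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-\tfrac12(p-p')^2,\qquad p,p'\in[0,1].
\end{equation}
This gives $\delta^2/m'\le CL^2\bigl((m')^{1/3}+|\delta|^{1/2}\bigr)$, and hence
\begin{equation}
\label{chord}
|\delta|\le L^2(m')^{2/3}.
\end{equation}

Put $\ell'=\max\{|j-j'|,\ell\}$. Bisect $\gamma$ repeatedly until all the parts
have between $\ell'$ and $2\ell'$ steps. By \eqref{chord}, bisecting a part
with $m'$ steps changes the slope by at most $3L^2(m')^{-1/3}$. These bounds
grow geometrically along successive bisections. By induction, all the slopes
stay within $CL^2(\ell')^{-1/3}<1/2$ of $1$, so \eqref{chord} applies at every
stage.

The levels $j$ and $j'$ belong to the same final part or to two adjacent ones.
Thus $|t_j-t_{j'}-(j-j')|\le CL^2(\ell')^{2/3}$, and \textbf{C2} gives (a).

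(b) The ends of the core are within $2\ell^{2/3}$ of $\theta$ at their levels,
and at least $d$ levels away from $j$. So they are anchors, and (a) applies to
the core. Let $(x,l)$ be a contact in the block. Then
$t_l-\theta_l\ge-\ell^{2/3}$ and $t_{l-1}-\theta_{l-1}\le2\ell^{2/3}$. Both $l$
and $l-1$ are within $2\ell$ of $j$. Therefore
$|t_j-\theta_j|\le2\ell^{2/3}+2^{2/3}\rho_\ell\le2\rho_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
If $b<L^{24}$, take the whole space for both events. Assume $b\ge L^{24}$, and
put
$$
\sigma=L^4d^{-1/3},\qquad w=6\rho_\ell,\qquad T=d^{2/3},\qquad H=L^3\ell^{1/3}.
$$
Then $\sigma=o(1)$, $w\le T/2$ and $\sigma w\le\ell^{1/3}$.

\emph{Step 1: a stationary pair.} Let $f$ and $g$ be independent Wiener
processes with drifts $1-\sigma$ and $1+\sigma$, and let $h=\Qq(g,f)$. We claim
that the law of $(f,h)$ is preserved when $\Qq(\cdot,B)$ is applied to both
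components, for an independent Wiener process $B$.

Put $f'=\Qq(f,B)$ and $B'=f+B-f'$. For $x\le y$ we have
\begin{equation}
\label{iso}
\max_{x\le z\le y}\bigl(f(z)-f(x)+B(y)-B(z)\bigr)
=\max_{x\le z\le y}\bigl(B'(z)-B'(x)+f'(y)-f'(z)\bigr).
\end{equation}
Indeed, let $e=f-B$ and $\bar e(z)=\sup_{z'\le z}e(z')$. Then \eqref{iso} reads
$$
\max_{[x,y]}(e-2\bar e)=\max_{[x,y]}e-\bar e(x)-\bar e(y).
$$
This is clear if $\bar e$ is constant on $[x,y]$. Otherwise both sides equal
$-\bar e(x)$.

By \eqref{iso}, $\Qq(h,B)=\Qq(g',f')$ with $g'=\Qq(g,B')$. Two applications of
Burke's theorem show that $(f',g')$ has the law of $(f,g)$. This proves the
claim.

\emph{Step 2: comparison.} Place an auxiliary pair $(f_0,h_0)$ with this law at
level $j-d$. From now on, write
$$
f(y)=\sup_{x\le y}\bigl(f_0(x)+G(x,j-d;y,j)\bigr),
$$
where $x$ ranges over the real line, and define $h$ from $h_0$ in the same way.
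By Step 1, $h=\Qq(g,f)$, where $f$ and $g$ are again independent Wiener
processes with drifts $1-\sigma$ and $1+\sigma$.

Let $|y-\theta_j|\le T$ and $\lambda=1\pm\sigma$. The function $x\mapsto\lambda
x+2\sqrt{d(y-x)}$ is maximal at $y-d/\lambda^2$. At distance $\delta$ from this
point it is smaller by at least $c\delta^2/(d+\delta)$. We apply \eqref{shape}
to $G$, and its case $m=1$ to the centered versions of $f_0$ and $h_0$. On an
overwhelming event, the random corrections are at most
$C\ln^2(K+\delta)(d^{1/3}+\delta^{1/2})$. So the suprema are attained within
$L^2T$ of $y-d/\lambda^2$.

Since $\sigma d=L^4T$, the maximizers for $f$ lie to the left of
$\theta_j-d-2L^3T$, and those for $h$ lie to the right of $\theta_j-d+2L^3T$.
By Lemma~\ref{L1}(a) at scale $d$, every geodesic from an anchor $P$ to $(y,j)$
passes level $j-d$ between these two points.

For passage times between two fixed levels and $z\le z'\le y\le y'$, we have
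$$
G(z;y')-G(z;y)\le G(z';y')-G(z';y).
$$
This follows by taking the coordinatewise minimum and maximum of geodesics from
$z$ to $y'$ and from $z'$ to $y$. Choose for $z$ a maximizer defining $f(y')$,
and for $z'$ the position at level $j-d$ of a geodesic from $P$ to $(y,j)$. We
obtain the first of the inequalities
\begin{equation}
\label{sand}
f(y')-f(y)\le G(P;y',j)-G(P;y,j)\le h(y')-h(y),
\end{equation}
and the second is proved in the same way. They hold for all anchors $P$ and all
$y\le y'$ within $T$ of $\theta_j$.

Now move the origin of positions to $\theta_j$. Reversing both positions and
levels gives an independent copy $(\tilde f,\tilde h)$ of $(f,h)$, built from
$B_{j+1},\dots,B_{j+d}$ and a second auxiliary pair. It bounds the increments
of $y\mapsto G(-y,j;Q)$ as in \eqref{sand}. So, on $[-T,T]$, the increments of
every $\Phi_j^{PQ}$ lie between those of
$$
\Phi^-(y)=f(y)+\tilde h(-y)\qquad\text{and}\qquad\Phi^+(y)=h(y)+\tilde f(-y).
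$$
These are Brownian motions with variance $2$ per unit time and drifts
$-2\sigma$ and $2\sigma$.

\emph{Step 3: activity.} On an overwhelming event, the oscillations of
$\Phi^\pm$ on $[-w,w]$ are at most $H/2$. If $j$ is active, it follows that both
events
$$
F_1=\Bigl\{\max_{w\le y\le T}\Phi^-(y)-\Phi^-(w)\le H\Bigr\},\qquad
F_2=\Bigl\{\max_{-T\le y\le-w}\Phi^+(y)-\Phi^+(-w)\le H\Bigr\}
$$
occur. The formula for the maximum of a Brownian motion with drift gives
$$
\Pb(F_1)=\Pb(F_2)\le CH(T^{-1/2}+\sigma)\lesssim b^{-1/3}.
$$

The following three objects are independent:
\begin{itemize}
\item the increments of $h$ on $(-\infty,-w]$;
\item $q(-w)$ together with the increments of $f$ and $g$ on $[-w,w]$;
\item the increments of $f$ on $[w,\infty)$.
\end{itemize}
Indeed, the first object and $q(-w)$ depend only on increments to the left of
$-w$, and they are independent by Burke's theorem. The same holds for $(\tilde
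f,\tilde h)$. Hence $F_1$, $F_2$ and the pair of middle objects are
independent. We take $E_j=F_1\cap F_2$.

\emph{Step 4: stability.} The function $h-f$ is constant on $[-w,w]$ unless the
maximum of $(g-f)(y)-(g-f)(-w)$ over this interval exceeds $q(-w)$. As $q(-w)$
is an independent exponential variable with rate $2\sigma$, this has
probability at most $C\sigma(\sqrt w+\sigma w)\lesssim b^{-1/3}$. The same
bound holds for $\tilde h-\tilde f$.

If both differences are constant on $[-w,w]$, then every $\Phi_j^{PQ}$ agrees
there, up to a constant, with the driftless Brownian motion
$\Phi^0(y)=f(y)+\tilde f(-y)$. Its maximizer is almost surely unique. The
difference between its maxima over $[3\rho_\ell,6\rho_\ell]$ and over
$[-2\rho_\ell,2\rho_\ell]$ is the sum of
$\Phi^0(3\rho_\ell)-\Phi^0(2\rho_\ell)$ and an independent variable. The
negative side is similar. So (ii) fails for $\Phi^0$ with probability at most
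$C(\ell/b)^{1/3}\rho_\ell^{-1/2}\le b^{-1/3}$.

Let $F_3$ be the union of the exceptional events of this step. It depends only
on the middle objects. Thus $E_j^*=F_1\cap F_2\cap F_3$ has probability
$\lesssim b^{-1}$. There are at most $K^3$ triples $(j,\ell,d)$, so the
intersection of all the overwhelming events used above is overwhelming.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
Fix $\ell$. All intervals in this proof are unions of consecutive
$\ell$-blocks. Let $T(J)$ be the largest number of blocks touched by a path
with deficit at most $\ell^{1/3}$ running over a subinterval of $J$. This
quantity increases with $J$ and depends only on the $B_l$ with $l\in J$. For a
scale $m\ge\ell$, let $z(m)$ be the least integer such that $\Pb(T(J)\ge
z(m))\le1/2$ whenever $|J|\le m$.

Scan the blocks of such a $J$ from the left. Stop as soon as the scanned
interval has $T\ge z(m)$, and then start again. Given the past, each round is
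completed with probability at most $1/2$. If $T(J)\ge pz(m)$, cutting the
corresponding path shows that at least $p$ rounds are completed. So
$\Pb(T(J)\ge pz(m))\le2^{-p}$. On an overwhelming event we therefore have
\begin{equation}
\label{tail}
T(J)\le2L^2z(m)\qquad\text{for all $\ell$, $m$ and $|J|\le m$.}
\end{equation}
It remains to show that $y(m)=z(m)(m/\ell)^{-1/3}\lesssim1$.

Let $\beta\in[L^9,2L^9]$ be a power of $2$. If $m\le8\beta\ell$, then
$y(m)\le8\beta+1$. Otherwise put $d=m/\beta$. By Lemmas~\ref{L1}(b)
and~\ref{L2}, the event $E_j$ occurs at the right end $j$ of every $d$-inner
touched block. We bound the number of the other touched blocks by \eqref{tail}.
On an overwhelming event,
$$
T(J)\le4L^2z(4d)+\#\{j\in J\cap\ell\ZZ:E_j\text{ occurs}\}.
$$
The mean of the last term is
$\lesssim(m/\ell)(d/\ell)^{-2/3}\lesssim(m/\ell)^{1/3}$. Markov's inequality
gives
$$
y(m)\le4L^2(4/\beta)^{1/3}y(4d)+L^C\le\tfrac12\,y(4d)+L^C.
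$$
Since $4d<m$, induction on $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Let $P$ and $Q$ be the ends of the core, and put $\kappa=(\ell/b)^{1/3}$. For
$i\in\{j-\ell,j,j+\ell\}$ write $\Phi_i=\Phi_i^{PQ}$. By Lemma~\ref{L1}(b), we
have $|t_i-\theta_i|\le2\rho_\ell$. Moreover, $\Phi_i(t_i)\ge G(P;Q)-\kappa$.
So the outer maximum in (ii) cannot exceed the inner one by more than $\kappa$.
By stability, it is the smaller of the two.

The unique maximizer of $\Phi_i$ on $\{|x-\theta_i|\le6\rho_\ell\}$ is
therefore within $3\rho_\ell$ of $\theta_i$. By (i), it does not change if $P$
and $Q$ are replaced by $(0,0)$ and $(K,K)$. Since
$3\rho_\ell\le3\rho_{2\ell}\le6\rho_\ell$, it equals both $x_i^\ell$ and
$x_i^{2\ell}$.

Put $\mu_i=\Phi_i(x_i^\ell)$. A best path from $P$ to $Q$ through $R_i^\ell$
has weight $\mu_i$ and deficit at most $\kappa$. By Lemma~\ref{L1}(a), at an
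adjacent level $i'$ of the triple it is within $4\rho_\ell$ of $\theta_{i'}$.
Hence $\mu_{i'}\ge\mu_i$, and the three values $\mu_i$ are equal. By uniqueness
of the maximizers, a best path through $R_j^\ell$ passes through
$R^\ell_{j-\ell}$ and $R^\ell_{j+\ell}$. Consequently,
\begin{align*}
&G(P;R^\ell_{j-\ell})+G(R^\ell_{j-\ell};R^\ell_j)+G(R^\ell_j;R^\ell_{j+\ell})
+G(R^\ell_{j+\ell};Q)=\mu_j=\mu_{j-\ell}\\
&\qquad\ge G(P;R^\ell_{j-\ell})+G(R^\ell_{j-\ell};R^\ell_{j+\ell})
+G(R^\ell_{j+\ell};Q).
\end{align*}
This is one of the two required inequalities. The other follows by
concatenating geodesics.
\end{proof}

\end{document}
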